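\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\title{The Worst-Case Complexity of Cyclic PROXTONE with Frozen Matrices on Convex Finite Sums Is Quasi-Polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi's PROXTONE method minimizes a regularized sum of $n$ convex functions by keeping a quadratic upper model of each and refreshing one model, chosen at random, per step. We ask whether its guarantees in terms of the initial distance extend to the cyclic order when strong convexity is not assumed. They do not, even if the matrix of every model is frozen. Suppose the matrices have eigenvalues in $[m,M]$, and let $N_0=\min\{n,M/m\}\ge3$. For all $\epsilon$ below an absolute constant, the cyclic method needs $N_0^{\Theta(\log(1/\epsilon))}$ epochs in the worst case to make the error $\epsilon$ times the squared initial distance, measured in the averaged matrix. Uniform sampling needs $O(1/\epsilon)$ epochs for the same expected error. The lower bound uses identical smooth components and no regularizer. For problems without a regularizer we also find the exact obstruction: given matrices admit an $O(1/k)$ cyclic rate, uniformly over their block-diagonal repetitions, if and only if a sum of commutators vanishes. Otherwise the iterates can move arbitrarily far from the solution set.
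\end{abstract}

\section{Introduction and problem statement}

We study the regularized finite sum
\begin{equation}\label{eq:problem}
 \min_{x\in\R^p}\ f(x):=\frac1n\sum_{i=1}^n g_i(x)+h(x),
\end{equation}
with smooth convex losses $g_i$ and a convex regularizer $h$. The set $X^\star$ of minimizers is assumed nonempty. We write $x^\star$ for any of its points and $f^\star=f(x^\star)$.

The \emph{proximal gradient method} solves \eqref{eq:problem} with error $O(\|x^0-x^\star\|^2/K)$ after $K$ passes over the data. This bound needs neither strong convexity nor bounded level sets.

\emph{Incremental surrogate methods} keep a model of each $g_i$, minimize the average of the models plus $h$, and refresh one model per step. An epoch consists of $n$ steps. In Finito~\cite{finito} and the basic form of MISO~\cite{mairal}, the Hessian of each model is a multiple of the identity. The PROXTONE method of Shi~\cite{shi}, like SFO~\cite{sfo}, lets each component have its own matrix.

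Shi assumes that the matrices lie between $mI$ and $MI$, where $m$ is at least the largest Lipschitz constant $L_{\max}$ of the gradients. For uniformly sampled indices, \cite[Theorem 3.1]{shi} bounds the expected error by a multiple of
\[
 \Bigl(1-\frac1n+\frac{M+L_{\max}}{n(2\mu_h+m)}\Bigr)^k\,\|x^0-x^\star\|^2,
\]
where $\mu_h$ is the strong convexity parameter of $h$. A second theorem there concerns convergence of the iterates.

Two improvements suggest themselves. One is to remove strong convexity, since the displayed bound does not decay when $\mu_h=0$. The other is to visit the components cyclically, as the later incremental Newton and quasi-Newton methods~\cite{nim,iqn} do. We consider the simplest instance of PROXTONE, in which component $i$ keeps one matrix $H_i$ throughout. The first improvement is then easy: Mairal's argument gives the rate $O(1/K)$ after $K$ epochs of uniform sampling.

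Our main result is that the two improvements cannot be combined. With $N_0=\min\{n,M/m\}\ge3$, the worst-case error of the cyclic method, relative to the squared initial distance, is
\[
 K^{-\Theta(1/\log N_0)}
\]
up to absolute constant factors. The cause is that the matrices need not commute. When $h=0$, the cyclic method follows a gradient iteration with a fixed \emph{non-symmetric} preconditioner, whose skew part is a sum of commutators. If this part has norm $\tau$, the worst-case exponent is of order $1/(1+\tau)$, and the rate $O(1/K)$ holds exactly when $\tau=0$. In these two statements the matrices may be repeated along the diagonal, so that the dimension is unrestricted.

Earlier results on the cyclic order are mostly positive. With scalar matrices and strong convexity, DIAG~\cite{diag} is as fast as gradient descent. The closest work in the convex case is that of Huang, Yuan, Mao and Yin~\cite{huang}. For a damped proximal Finito, again with scalar matrices, they bound the squared gradient norm by $O(\log n/K)$. Latafat, Themelis and Patrinos~\cite{latafat} analyze Finito/MISO under general orders through the decrease of the minimum of the model, which we also use. The analyses with component matrices in~\cite{nim,iqn,kovalev} assume strong convexity. On the negative side, Sun and Ye~\cite{sunye} prove that cyclic coordinate descent can be slower than its randomized version by a factor of order $n^2$ on quadratics. We know of no earlier example in which the order changes the convergence exponent of an incremental surrogate method.

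Several of our tools are classical. The logarithm is that of triangular truncation~\cite{kp}, and we bound it by the dyadic argument of Rademacher and Menshov. It appears as a prefactor in bounds for coordinate descent~\cite{sunhong,sunye}, whereas here it enters the exponent. We follow the method through an auxiliary sequence, in the spirit of perturbed iterate analysis~\cite{mania}. The hard function is completed while the method runs, as with a resisting oracle~\cite{ny}.

Section~\ref{sec:method} gives the algorithm and a second form of it that exposes the preconditioner. Section~\ref{sec:analysis} states the lower and upper bounds, and Section~\ref{sec:conclusions} lists what remains open. The proofs are in the Appendix.

\subsection{Notations and Assumptions}

Each $g_i$ is convex and differentiable on the whole space, and $h$ is proper, closed and convex. The matrices $H_i$ are symmetric positive definite, and $\|x\|_H^2=\ip{x}{Hx}$. We assume throughout that the models majorize:
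\begin{equation}\label{eq:major}
 g_i(x)\le G_i(x;z):=g_i(z)+\ip{\nabla g_i(z)}{x-z}+\tfrac12\|x-z\|_{H_i}^2\qquad\text{for all }x,z.
\end{equation}
This follows from the hypothesis of~\cite{shi}, namely
\begin{equation}\label{eq:shi}
 \nabla g_i\text{ is $m$-Lipschitz},\qquad mI\preceq H_i\preceq MI .
\end{equation}
Our upper bounds use only \eqref{eq:major}, and our examples satisfy \eqref{eq:shi}.

Let $\bar H=\frac1n\sum_iH_i$ and $D=\|x^0-x^\star\|_{\bar H}$. The method is invariant under linear changes of variables, so unless $\bar H$ is written explicitly we use coordinates in which
\[
 \bar H=I.
\]
In these coordinates put
\[
 N=\max_i\|H_i\|,\qquad \Lambda=5+\log_2N .
\]
Always $1\le N\le n$. If \eqref{eq:shi} holds in the original coordinates, then also $N\le M/m$.

\section{The cyclic PROXTONE method}\label{sec:method}

The following is Algorithm 2 of~\cite{shi} with frozen matrices.

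\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1} PROXTONE with frozen matrices

\textbf{Input}: $x^0$ and $H_1,\dots,H_n$. Set $z_i=x^0$ for all $i$.

1: \textbf{for} $k=1,2,\dots$

2: \quad Let $x^k$ minimize $F_k(x):=\frac1n\sum_iG_i(x;z_i)+h(x)$.

3: \quad Choose an index $i_k$ and set $z_{i_k}=x^k$.
}}
\medskip

Under \emph{uniform sampling} the $i_k$ are independent and uniform. In the \emph{cyclic order}, $i_k\equiv k\pmod n$. For the cyclic order we read component indices modulo $n$ and put $x^j=x^0$ for $j\le0$. With $b_j(x)=H_jx-\nabla g_j(x)$, the iteration becomes
\begin{equation}\label{eq:iter}
 x^k=\prox_h\Bigl(\frac1n\sum_{j=k-n}^{k-1}b_j(x^j)\Bigr),\qquad k\ge1 .
\end{equation}

When $h=0$ there is a form better suited to analysis. Define
\[
 P_{k,j}=\frac1n\sum_{l=k-n}^{j}H_l,\qquad Q_k=\frac1n\sum_{j=k-n}^{k-1}P_{k,j}\,b_j(x^j).
\]
We have $P_{k+1,k}=I$ and $P_{k+1,j}=P_{k,j}-H_k/n$ for $k-n\le j<k$. The latter matrix is zero for $j=k-n$. Hence \eqref{eq:iter} gives the exact identity
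\begin{equation}\label{eq:Q}
 Q_{k+1}-Q_k=\tfrac1n\bigl(b_k(x^k)-H_kx^k\bigr)=-\tfrac1n\nabla g_k(x^k).
\end{equation}
The same computation shows that $\frac1n\sum_{j=k-n}^{k-1}P_{k,j}H_j$ does not depend on $k$. It equals
\[
 B=\frac1{n^2}\sum_{1\le l\le j\le n}H_lH_j=S+J,
\]
with symmetric and skew parts
\begin{equation}\label{eq:SJ}
 S=\frac12I+\frac1{2n^2}\sum_jH_j^2,\qquad J=\frac1{2n^2}\sum_{l<j}(H_lH_j-H_jH_l).
\end{equation}
Since $H_j/n\preceq I$, we have $\frac12I\preceq S\preceq I$. We set
\[
 \tau=\|J\|.
\]
Lemma~\ref{lem:three} will show that $\tau\le\Lambda$ and that, for suitably normalized $g_i$, the vector $Q_k$ stays close to $Bx^k$. So \eqref{eq:Q} describes a gradient iteration preconditioned by $B^{-1}$. The quantities $\tau$ and $\Lambda$ are unchanged when every $H_i$ is replaced by its block-diagonal repetition $H_i\otimes I_r$.

\section{Convergence Analysis}\label{sec:analysis}

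We first record the benchmark. Its proof is Mairal's argument~\cite{mairal} written with matrix norms.

\begin{proposition}\label{prop:uniform}
Under uniform sampling, $\E f(x^k)-f^\star\le nD^2/(2k)$ for all $k\ge1$.
\end{proposition}

In the cyclic order, every nonzero skew part destroys this rate.

\begin{theorem}\label{thm:lower}
For every $\tau_0>0$ there are $c,C>0$ and $\alpha_0\in(0,1)$ with the following property. Let $H_1,\dots,H_n\succeq mI\succ0$ be $p\times p$ matrices with average $I$ and $\tau\ge\tau_0$. Put
\[
 \alpha=\min\{\alpha_0,\,20/\tau\},\qquad \omega=\min\{m,\,(1+\tau)^2/\Lambda^2\}.
\]
For every integer $K\ge1$ there are an integer $r\le C\log(2K)$, a convex function $g$ on $\R^{pr}$ with $m$-Lipschitz gradient, a minimizer $x^\star$, and a point $x^0$ with $\|x^0-x^\star\|=1$, such that the cyclic method with $g_1=\dots=g_n=g$, $h=0$ and matrices $H_i\otimes I_r$ satisfies
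\begin{equation}\label{eq:lower}
 f(x^k)-f^\star\ge c\,\omega\Bigl(1+\frac kn\Bigr)^{-\alpha},\qquad
 \dist(x^k,X^\star)\ge c\Bigl(\frac{\omega k}{\Lambda n}\Bigr)^{(1-\alpha)/2}
\end{equation}
for all $1\le k\le Kn$.
\end{theorem}

Some comments on this theorem:
\begin{itemize}
\item Three components suffice. For $n=3$, formula \eqref{eq:SJ} reduces to $J=(H_1H_2-H_2H_1)/18$.
\item The components are identical, so the sampled gradients have no variance. Only the matrices differ.
\item The bound on the values does not depend on having many minimizers. Add $h=\frac\mu2\|\cdot-x^\star\|^2$, with $\mu>0$ sufficiently small for the given instance and $K$. By continuity the first bound in \eqref{eq:lower} persists with $c/2$.
\end{itemize}

The next theorem shows that the exponent in Theorem~\ref{thm:lower} has the right order.

\begin{theorem}\label{thm:upper}
In the cyclic order, for all integers $K\ge0$ and $k>Kn$,
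\begin{equation}\label{eq:upper}
 f(x^k)-f^\star\le9D^2\Bigl(1+\frac K{\Lambda^2}\Bigr)^{-\alpha}
\end{equation}
with $\alpha=1/(1+4\Lambda)$. If $h=0$, the same bound holds with $\alpha=1/(1+4\tau)$. If $h=0$ and $\tau=0$, then also $\|x^k-x^\star\|\le6\Lambda D$ for all $k$.
\end{theorem}

Applying Theorem~\ref{thm:upper} when $\tau=0$, and Theorem~\ref{thm:lower} with $\tau_0=\tau$ and $K\to\infty$ otherwise, gives an exact criterion.

\begin{corollary}\label{cor:criterion}
Fix positive definite $H_1,\dots,H_n$. Consider the cyclic method with $h=0$ and matrices $H_i\otimes I_r$, over all $r$, all starting points and all problems satisfying \eqref{eq:major}. The following are equivalent.
\begin{enumerate}
\item[(a)] $\sum_{l<j}\bigl(H_l\bar H^{-1}H_j-H_j\bar H^{-1}H_l\bigr)=0$.
\item[(b)] There is $C=C(H_1,\dots,H_n)$ such that always $f(x^k)-f^\star\le CD^2/k$.
\item[(c)] There is $C=C(H_1,\dots,H_n)$ such that always $\dist(x^k,X^\star)\le CD$.
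\end{enumerate}
\end{corollary}

The criterion yields a deterministic remedy when $h=0$. Keep two models of each component, and run the cyclic method on the list $g_1,\dots,g_n,g_n,\dots,g_1$. This changes neither $f$ nor $\Lambda$. Reversing a list changes the sign of $J$, so this list has $J=0$. The error after $K$ double sweeps is therefore at most $9\Lambda^2D^2/K$.

It remains to see how large $\tau$ can be.

\begin{proposition}\label{prop:extremal}
Let $q$ be an integer with $2\le q\le1+n/3$. There are $2q\times2q$ matrices $H_1,\dots,H_n$ with average $I$ such that $\frac12I\preceq H_i\preceq\frac{q+1}2I$ and $\tau\ge(\log q)/(16\pi)$.
\end{proposition}

Given $n,m,M$, let $\mathcal K(\epsilon)$ be the least integer $K\ge0$ such that the cyclic method has $f(x^k)-f^\star\le\epsilon D^2$ for all $k>Kn$, on every problem and in every dimension, whenever \eqref{eq:shi} holds.

\begin{corollary}\label{cor:main}
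There are absolute constants $c,C,\epsilon_0>0$ such that, if $N_0=\min\{n,M/m\}\ge3$ and $0<\epsilon\le\epsilon_0$, then
\[
 N_0^{\,c\log(1/\epsilon)}\ \le\ \mathcal K(\epsilon)\ \le\ N_0^{\,C\log(1/\epsilon)} .
\]
The lower bound holds already for identical components and $h=0$.
\end{corollary}

In particular, no polynomial in $n$, $M/m$ and $1/\epsilon$ bounds the number of cyclic epochs. By Proposition~\ref{prop:uniform}, $\lceil1/(2\epsilon)\rceil$ epochs of uniform sampling give expected error $\epsilon D^2$ on the same problems with the same matrices.

\section{Conclusions}\label{sec:conclusions}

With frozen matrices and uniform sampling, PROXTONE has an $O(1/K)$ guarantee in terms of the initial distance on all convex problems with majorizing models. In the cyclic order its worst-case complexity is quasi-polynomial, and for $h=0$ a single commutator sum decides whether the $O(1/K)$ rate survives.

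We have determined the exponent only up to a constant factor. The constant in Proposition~\ref{prop:extremal} is small, so our examples do not show a large slowdown for moderate $n$. Their matrices are admissible in~\cite{shi}, but they are not the Hessians of the components. We leave open the exact exponent, a criterion like Corollary~\ref{cor:criterion} for $h\ne0$, and the rate under random reshuffling.

\appendix
\section*{Appendix}

Appendix~\ref{app:basic} collects estimates used in both main proofs. The theorems are then proved in the order in which they were stated.

\section{Basic estimates and proof of Proposition~\ref{prop:uniform}}\label{app:basic}

Put $\Phi_k=F_k(x^k)-f^\star$ and $E_i(x;z)=G_i(x;z)-g_i(x)\ge0$. Let $z_i$ be the points that define $F_k$. In any order, majorization and the inequality $F_{k+1}(x^{k+1})\le F_{k+1}(x^k)$ give
\begin{equation}\label{eq:descent}
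 0\le f(x^k)-f^\star\le\Phi_k,\qquad \Phi_{k+1}\le\Phi_k-\tfrac1nE_{i_k}(x^k;z_{i_k}).
\end{equation}
Also $\Phi_1\le f(x^0)-f^\star$. The function $F_k$ is $1$-strongly convex, and $E_i(x;z)\le\frac12\|x-z\|_{H_i}^2$ by convexity of $g_i$. Therefore
\begin{equation}\label{eq:star}
 \Phi_k+\tfrac12\|x^k-x^\star\|^2\le F_k(x^\star)-f^\star\le Y_k:=\frac1{2n}\sum_i\|z_i-x^\star\|_{H_i}^2,
\end{equation}
and $Y_1=D^2/2$.

Under uniform sampling, the conditional expectation of $Y_{k+1}$ is $(1-\frac1n)Y_k+\frac1{2n}\|x^k-x^\star\|^2$. So \eqref{eq:star} yields $\E\Phi_k\le n\,\E(Y_k-Y_{k+1})$. Summing, and using that $\Phi_k$ is nonincreasing, proves Proposition~\ref{prop:uniform}.

From now on the order is cyclic.

\begin{lemma}\label{lem:move}
If $1\le j\le k\le j+n$, then $\|x^k-x^j\|^2\le2(\Phi_j-\Phi_k)$.
\end{lemma}

\begin{proof}
The gradient of $E_l(\cdot;z)$ at $x$ is $b_l(x)-b_l(z)$. Convexity of $g_l$ gives
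\[
 0\le E_l(x+v;z)\le E_l(x;z)+\ip{b_l(x)-b_l(z)}{v}+\tfrac12\|v\|_{H_l}^2 .
\]
Minimizing over $v$ gives $\|b_l(x)-b_l(z)\|_{H_l^{-1}}^2\le2E_l(x;z)$. Put $d_l=b_l(x^l)-b_l(x^{l-n})$. The proximal map is nonexpansive, and $\frac1n\sum_{l=j}^{k-1}H_l\preceq I$. By \eqref{eq:iter}, Cauchy--Schwarz and \eqref{eq:descent},
\[
 \|x^k-x^j\|^2\le\Bigl\|\frac1n\sum_{l=j}^{k-1}d_l\Bigr\|^2\le\frac1n\sum_{l=j}^{k-1}\|d_l\|_{H_l^{-1}}^2\le2(\Phi_j-\Phi_k).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dyadic}
Let $0\preceq A_j\preceq(N/n)I$ and $\sum_{j=1}^nA_j\preceq I$. Suppose that vectors $a_0,\dots,a_n$ and numbers $w_0,\dots,w_n$ satisfy $\|a_j-a_i\|^2\le w_j-w_i$ for $i\le j$. Then
\[
 \sum_{j=1}^n\|a_j-a_0\|_{A_j}^2\le\Lambda^2(w_n-w_0).
\]
\end{lemma}

\begin{proof}
Let $j_s$ be $j$ rounded down to a multiple of $2^s$. Then $a_j-a_0=\sum_s(a_{j_s}-a_{j_{s+1}})$, summed over $s\ge0$ with $2^s\le n$. For fixed $s$, the nonzero terms are increments over non-overlapping intervals. Each interval serves at most $2^s$ indices $j$, whose matrices sum to at most $\min\{1,2^sN/n\}I$. Hence
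\[
 \sum_j\|a_{j_s}-a_{j_{s+1}}\|_{A_j}^2\le\min\{1,2^sN/n\}\,(w_n-w_0).
\]
The claim follows from the triangle inequality, since
\[
 \sum_s\min\{1,2^sN/n\}^{1/2}\le1+\log_2N+(1-2^{-1/2})^{-1}\le\Lambda.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:three}
The following hold, with sums over $k-n\le j\le k-1$.
\begin{enumerate}
\item[(a)] For $k>n$, $\ \frac1n\sum_j\|x^k-x^j\|_{H_j}^2\le2\Lambda^2(\Phi_{k-n}-\Phi_k)$.
\item[(b)] $\tau\le\|B\|\le\Lambda$.
\item[(c)] If $h=0$, all $g_i\ge0$ and $f^\star=0$, then $\|Q_k-Bx^k\|\le\Lambda\sqrt{2\Phi_k}$ for all $k\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply Lemma~\ref{lem:dyadic} with $a_i=x^{k-i}$, $A_i=H_{k-i}/n$ and $w_i=2\Phi_{k-i}$. Its hypothesis is Lemma~\ref{lem:move}.

For any vector $\xi$ and $k-n-1\le i\le j\le k-1$, we have $0\preceq P_{k,j}-P_{k,i}\preceq I$, and so
\[
 \|(P_{k,j}-P_{k,i})\xi\|^2\le\ip{\xi}{P_{k,j}\xi}-\ip{\xi}{P_{k,i}\xi}.
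\]
Since $P_{k,k-n-1}=0$, Lemma~\ref{lem:dyadic} gives $\frac1n\sum_j\|P_{k,j}\xi\|_{H_j}^2\le\Lambda^2\|\xi\|^2$. By Cauchy--Schwarz, any vectors $d_j$ then satisfy
\begin{equation}\label{eq:dual}
 \Bigl\|\frac1n\sum_jP_{k,j}d_j\Bigr\|^2\le\frac{\Lambda^2}n\sum_j\|d_j\|_{H_j^{-1}}^2 .
\end{equation}
Taking $d_j=H_j\xi$ proves (b).

For (c), take $d_j=H_jx^k-b_j(x^j)$, so that the left side of \eqref{eq:dual} is $\|Bx^k-Q_k\|^2$. This $d_j$ is the gradient at $x^k$ of $G_j(\cdot;x^j)$, a nonnegative quadratic with Hessian $H_j$. Thus $\|d_j\|_{H_j^{-1}}^2\le2G_j(x^k;x^j)$, and the average of the right sides is $2\Phi_k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

We first build a polyhedral function $\varphi$ whose rotated gradient flow $\dot y=-e^{-\ii\theta}\nabla\varphi(y)$ follows a polygon away from the minimizer. We then show that the cyclic method tracks this polygon. In this section $c$ and $C$ denote positive constants that depend only on $\tau_0$.

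\subsection{The polygon}

On $\ell^2(\mathbb Z;\C)$ write $(a,b)=\sum_l\bar a_lb_l$ and $\ip ab=\operatorname{Re}(a,b)$. Let $T$ be the shift $(Ta)_l=a_{l-1}$. Given an angle $\theta$, a finitely supported unit vector $\chi$, and numbers $R,\lambda,\beta$, define
\[
 y_j=R^jT^j\chi,\qquad v_j=y_{j+1}-y_j,\qquad s_j=-(\lambda/R^2)^je^{\ii\theta}v_j,\qquad \ell_j(y)=\ip{s_j}{y}-\beta\lambda^j .
\]

\begin{lemma}\label{lem:polygon}
Let $\theta\in(0,\pi/2)$ and $\tan\theta\ge\tau_0$. One can choose $\chi$ supported in an interval of length at most $C$, numbers $R\in[1+c,2]$ and $\lambda\in[c,1)$, and numbers $\beta,\varphi_0,\kappa\ge c$, such that for all integers $i,l$
\begin{equation}\label{eq:margin}
 \begin{aligned}
 \ell_i(y_l)&=\varphi_0\lambda^l &&\text{if }l\in\{i,i+1\},\\
 \ell_i(y_l)&\le\varphi_0\lambda^l-\kappa\max\{\lambda^i,\lambda^l\}&&\text{otherwise.}
 \end{aligned}
\end{equation}
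Moreover, $\alpha':=\log(1/\lambda)/\log(R^2/\lambda)$ is at most $\min\{\alpha_0,20\cot\theta\}$, where $\alpha_0<1$ depends only on $\tau_0$.
\end{lemma}

\begin{proof}
Put $c_d=(\chi,T^d\chi)$ and
\[
 V(d)=\ip{s_0}{y_d}=R^d\operatorname{Re}\bigl[e^{-\ii\theta}(c_d-Rc_{d-1})\bigr].
\]
Then $V$ is finitely supported, $\ell_i(y_l)=\lambda^i(V(l-i)-\beta)$, and $V(0)-V(1)=\cos\theta\,\|v_0\|^2>0$. Given $0<\beta<V(1)$, set
\[
 \varphi_0=V(0)-\beta,\qquad \lambda=(V(1)-\beta)/\varphi_0\in(0,1).
\]
This gives the equalities in \eqref{eq:margin}. It remains to arrange
\begin{equation}\label{eq:V}
 V(d)-\beta\le\varphi_0\lambda^d-\kappa\max\{1,\lambda^d\}\qquad(d\ne0,1).
\end{equation}

\emph{Case 1: $\tan\theta\ge20$.} Take $R=2$, and let $\chi_0=1/\sqrt2$ and $\chi_1=-\ii/\sqrt2$ be the only nonzero entries of $\chi$. Then $c_{\pm1}=\pm\ii/2$, and
\[
 V(-1)=-\tfrac14\sin\theta,\quad V(0)=\sin\theta+\cos\theta,\quad V(1)=\sin\theta-4\cos\theta,\quad V(2)=-4\sin\theta .
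\]
All other values of $V$ are zero. With $\beta=\cos\theta+\frac12\sin\theta$ we get $\varphi_0=\frac12\sin\theta$ and $\lambda=1-10\cot\theta\in[\frac12,1)$. Inequality \eqref{eq:V} holds with $\kappa=\varphi_0$, because its left side is at most $-\varphi_0$. Finally, $\alpha'\le\log(1/\lambda)\le20\cot\theta$.

\emph{Case 2: $\tau_0\le\tan\theta\le20$.} For a large integer $w$, let $\chi_l$ be proportional to $e^{-\ii\theta l/w}\sin(\pi l/w)$ for $0<l<w$, and zero otherwise. Then $c_d=e^{\ii\theta d/w}\rho_d$, where $\rho$ is the normalized autocorrelation of the sine window. We have $\rho_0=1$ and $\rho_1=\cos(\pi/w)$, and $\rho_d>0$ exactly when $|d|\le w-2$.

The sine window is log-concave. A convolution of finite positive log-concave sequences is log-concave~\cite{hoggar}. So the ratios $\rho_d/\rho_{d-1}$ are nonincreasing and at most $1$ for $1\le d\le w-1$.

Take $R=1$ for the moment, and put $t_d=\cos(\theta-\theta d/w)$. For $1\le d\le w-1$,
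\[
 V(d)=\rho_{d-1}\Bigl[(t_d-t_{d-1})-\Bigl(1-\frac{\rho_d}{\rho_{d-1}}\Bigr)t_d\Bigr],
\]
and $V(d)=0$ for $d\ge w$. The sequence $t_0,\dots,t_w$ is positive, increasing and strictly concave, so the bracket is strictly decreasing in $d$. Also
\[
 V(1)=\cos(\pi/w)\cos(\theta-\theta/w)-\cos\theta=\frac{\theta\sin\theta}w+O(w^{-2}).
\]
Fix $w$ so that $V(1)>0$. Since $\rho_{d-1}\le1$, it follows that $V(1)>\max_{d\ge2}V(d)\ge0$. By continuity this remains true for some $R\in(1,2]$, which we fix.

As $\beta\uparrow V(1)$, we have $\lambda\to0$ while $\varphi_0\ge V(0)-V(1)$. So we can fix $\beta<V(1)$ with
\[
 \beta>\max_{d\ge2}V(d),\qquad \frac{\varphi_0}{2\lambda}>\max_dV(d).
\]
Then \eqref{eq:V} holds with $\kappa=\min\{\varphi_0/2,\ \beta-\max_{d\ge2}V(d)\}$.

For fixed $(\chi,R,\beta)$, these strict inequalities persist in a neighborhood of $\theta$. Finitely many such neighborhoods cover the compact range of Case 2, so the constants depend only on $\tau_0$. In this case $\alpha'<1\le20\cot\theta$.

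In both cases $\lambda\ge c$ and $R\ge1+c$, which gives $\alpha'\le\alpha_0<1$.
\end{proof}

We shall use the bounds $\|v_j\|\le3R^j$ and $\|s_j\|\le3(\lambda/R)^j$.

\subsection{The function and the reduced iteration}

Since $J$ is real and skew, there is a unit vector $\psi\in\C^p$ with $J\psi=\ii\tau\psi$. Put
\[
 \sigma=\psi^*S\psi\in[\tfrac12,1],\qquad \nu=\|B^T\psi\|,\qquad \xi=B^T\psi/\nu,\qquad \theta=\arctan(\tau/\sigma).
\]
Then $\psi^*B^T\psi=\sigma-\ii\tau$, so
\begin{equation}\label{eq:nu}
 (1+\tau)/3\le|\sigma-\ii\tau|\le\nu\le1+\tau .
\end{equation}
Take the polygon of Lemma~\ref{lem:polygon} for this $\theta$. As $\tan\theta\ge\tau$, we have $\alpha'\le\alpha$.

Let $j_*$ be the least integer with $R^{2j_*}\ge2K$. The vectors $y_0,\dots,y_{j_*+1}$ lie in a coordinate subspace $\mathcal H$ of real dimension $r\le C\log(2K)$. We identify $\R^{pr}$ with $\mathcal H^p$, on which $p\times p$ matrices and row vectors act in the natural way. Define $\Pi:\mathcal H^p\to\mathcal H$ by
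\[
 \Pi x=\xi^*x=\psi^*Bx/\nu .
\]
It has norm $1$, and its adjoint is $u\mapsto\xi\otimes u$.

Let $\varepsilon>0$ be a small constant depending only on $\tau_0$. Call offsets $o_0,\dots,o_{j_*}$ \emph{admissible} if $o_{j_*}=0$ and
\[
 |o_j-o_{j+1}|\le\sqrt\varepsilon\,(\lambda/R)^j\qquad(0\le j<j_*).
\]
They then satisfy $|o_j|\le C\sqrt\varepsilon\lambda^j$. For admissible offsets and $\gamma=c_1\omega$, with $c_1\in(0,1)$ chosen below, define
\[
 \varphi(y)=\max\Bigl\{0,\ \max_{0\le j\le j_*}\bigl(\ell_j(y)+o_j\bigr)\Bigr\},\qquad
 g(x)=\min_{z\in\mathcal H}\Bigl\{\gamma\varphi(z)+\frac m2\|z-\Pi x\|^2\Bigr\}.
\]
The function $g$ is a Moreau envelope composed with $\Pi$. It is therefore convex and nonnegative, with $m$-Lipschitz gradient. For small $\varepsilon$ we have $\varphi(0)=0$, so $x^\star=0$ is a minimizer and $f^\star=0$. Start at $x^0=\xi\otimes y_0$. Then $\|x^0\|=1$, $\Pi x^0=y_0$ and $f(x^0)\le C\gamma$.

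Let $z^k$ attain the minimum defining $g(x^k)$. Then
\[
 \nabla g(x^k)=\gamma\,\xi\otimes u_k,\qquad u_k\in\partial\varphi(z^k),\qquad \Pi x^k-z^k=\gamma u_k/m ,
\]
and $\|u_k\|\le3$. Define $\tilde y_k=y_0+\psi^*(Q_k-Q_1)/\nu$. By \eqref{eq:Q},
\begin{equation}\label{eq:reduced}
 \tilde y_1=y_0,\qquad \tilde y_{k+1}=\tilde y_k-\eta e^{-\ii\theta}u_k,\qquad \eta=\frac{\gamma|\sigma-\ii\tau|}{n\nu^2}.
\end{equation}

We have $\Phi_k\le f(x^0)\le C\gamma$ and $\|x^1-x^0\|=\|\nabla g(x^0)\|\le3\gamma$. Applying Lemma~\ref{lem:three}(c) at times $k$ and $1$ gives
\[
 \|z^k-\tilde y_k\|\le\frac{3\gamma}m+\frac{C\Lambda\sqrt\gamma}{\nu}+3\gamma\le C\sqrt{c_1},
\]
where we used \eqref{eq:nu}, $m\le1$ and the definition of $\omega$. Choose $c_1$ small in terms of $\varepsilon$. Using \eqref{eq:nu} and $\tau\le\Lambda$, we obtain
\begin{equation}\label{eq:close}
 \|z^k-\tilde y_k\|\le\varepsilon\quad(k\ge1),\qquad \frac{c\,c_1\omega}{\Lambda n}\le\eta\le\frac\varepsilon n .
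\end{equation}
These bounds hold for \emph{every} admissible choice of offsets.

\subsection{Tracking the polygon}

Say that piece $j$ is active at time $k$ if $\ell_j(z^k)+o_j=\varphi(z^k)$. Each $u_k$ is a convex combination of the slopes $s_j$ of the active pieces, together with $0$ if $\varphi(z^k)=0$. Let $a_j=a_j(k)$ be $\eta(\lambda/R^2)^j$ times the total weight of $s_j$ in $u_1,\dots,u_{k-1}$. By \eqref{eq:reduced},
\[
 \tilde y_k=y_0+\sum_ja_jv_j .
\]
Each $a_j$ is nondecreasing in $k$, and grows by at most $\varepsilon R^{-j}$ in one step.

Put $k_0=1$. For $j\ge1$, let $k_j$ be the first time at which $a_j\ge\frac12$. \emph{Phase $j$} consists of the times $k_j\le k<k_{j+1}$. Let $C_1=1+6/\kappa$. We choose the offsets so that, throughout each phase $j<j_*$:
\begin{enumerate}
\item[(i)] $|a_l-1|\le C_1\varepsilon R^{-l}$ for $l<j$, and $a_l=0$ for $l>j+1$;
\item[(ii)] $a_j\le1+C_1\varepsilon R^{-j}$, and $a_{j+1}=0$ unless $a_j\ge1-C_1\varepsilon R^{-j}$;
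\item[(iii)] no piece other than $j$ and $j+1$ is active, and $\varphi(z^k)\ge c\lambda^j$.
\end{enumerate}
In this subsection the constants $c,C$ do not depend on $\varepsilon$.

We argue by induction on $j$. The hypothesis is that the differences $o_l-o_{l+1}$ for $l<j$ have been fixed so that the run before time $k_j$ is the same for all admissible values of the remaining differences, and that at time $k_j$ we have (i), $a_j\le\frac12+\varepsilon$ and $a_{j+1}=0$. This is trivial for $j=0$.

\emph{Choice of the next difference.} Let $e=\sum_{l<j}(a_l(k_j)-1)v_l$. Each summand has norm at most $3C_1\varepsilon$, and the support of $s_i$ meets the supports of at most $C$ summands. Hence
\begin{equation}\label{eq:e}
 |\ip{s_i}{e}|\le C\varepsilon(\lambda/R)^i\qquad\text{for all }i .
\end{equation}
Fix $o_j-o_{j+1}=-\ip{s_j-s_{j+1}}{e}$, which is admissible for small $\varepsilon$. Let the later differences be arbitrary admissible numbers. We now proceed step by step through phase $j$. As long as (iii) has held, the $a_l$ with $l<j$ keep their values from time $k_j$.

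\emph{(i) and (ii) imply (iii).} We have
\begin{equation}\label{eq:position}
 \tilde y_k=e+y_{j+1}-(1-a_j)v_j+a_{j+1}v_{j+1}.
\end{equation}
If $a_{j+1}=0$, put $l=j$ and $y=y_j+\min\{a_j,1\}v_j$. Otherwise put $l=j+1$ and $y=y_{j+1}+a_{j+1}v_{j+1}$. In both cases $y$ lies on the edge $[y_l,y_{l+1}]$. By (ii) and \eqref{eq:close}, $\|z^k-y-e\|\le C\varepsilon$. Together with \eqref{eq:e}, this gives
\begin{equation}\label{eq:error}
 |\ell_i(z^k)+o_i-\ell_i(y)|\le C\sqrt\varepsilon\,\lambda^i\qquad(0\le i\le j_*).
\end{equation}

Let $0\le i\le j_*$ with $i\notin\{j,j+1\}$. By \eqref{eq:margin}, $\ell_l-\ell_i$ is nonnegative at both ends of the edge, and it is at least $\kappa\max\{\lambda^i,\lambda^{j+1}\}$ at the end $y_{j+1}$. By the definition of the phases, $y$ gives weight at least $\frac12$ to that end, except possibly when $j=l=0$. In that case $i\ge2$, and the same margin holds at the other end $y_0$. Thus
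\[
 \ell_l(y)-\ell_i(y)\ge\tfrac\kappa2\max\{\lambda^i,\lambda^{j+1}\},\qquad \ell_l(y)\ge\varphi_0\lambda^{j+2}.
\]
Since $\lambda\ge c$, these margins dominate the errors \eqref{eq:error} when $\varepsilon$ is small. This proves (iii).

\emph{(i) and (ii) hold after the step.} For (i) this follows from (iii). For (ii), consider the affine function $\Delta=(\ell_j+o_j)-(\ell_{j+1}+o_{j+1})$. Our choice of $o_j-o_{j+1}$ cancels the contribution of $e$. So \eqref{eq:position} and \eqref{eq:margin} give
\[
 \Delta(\tilde y_k)=\lambda^j\bigl[A(1-a_j)-A'a_{j+1}\bigr],
\]
where
\[
 A=\lambda^{-j}(\ell_j-\ell_{j+1})(y_j)\ge\kappa,\qquad A'=\lambda^{-j}(\ell_{j+1}-\ell_j)(y_{j+2})\ge\kappa .
\]
Moreover $|\Delta(z^k)-\Delta(\tilde y_k)|\le6\varepsilon(\lambda/R)^j$.

The coefficient $a_j$ can grow only if $\Delta(z^k)\ge0$. In that case $a_j\le1+6\varepsilon R^{-j}/\kappa$ before the step, and so $a_j\le1+C_1\varepsilon R^{-j}$ after it. The coefficient $a_{j+1}$ can leave zero only if $\Delta(z^k)\le0$, and in that case $a_j\ge1-6\varepsilon R^{-j}/\kappa$. This proves (ii).

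\emph{End of the phase.} At each step the weights of $s_j$ and $s_{j+1}$ sum to one. Since $a_j$ is bounded, $k_{j+1}$ is finite. At that time (ii) gives $|a_j-1|\le C_1\varepsilon R^{-j}$, while $a_{j+1}\le\frac12+\varepsilon$ and all later coefficients are zero.

Before time $k_{j+1}$, only pieces $0,\dots,j+1$ have been active, and $\varphi(z^k)>0$. Each such $z^k$ is therefore also the proximal point obtained when $\varphi$ is replaced by $\max_{0\le i\le j+1}(\ell_i+o_i-o_{j+1})$. The same is true of the point $z^0$ that determines $\nabla g(x^0)$. Indeed, $\|z^0-y_0\|\le3\gamma/m\le\varepsilon$, so by \eqref{eq:margin} piece $0$ alone is active there. The replacement function depends only on the differences already fixed. By induction on $k$, so does the run. This completes the induction on $j$.

\subsection{The rate}

The weights at each step sum to one, so for $k\le k_{j_*}$
\[
 \eta(k-1)=\sum_la_l(k)\,(R^2/\lambda)^l .
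\]
In particular $\eta(k_{j_*}-1)\ge\frac12R^{2j_*}\ge K$. As $\eta\le1/n$, every $k\le Kn$ lies in some phase $j<j_*$. For such $k$, properties (i) and (ii) and the definition of the phases give
\[
 c\,(R^2/\lambda)^j\le1+\eta(k-1)\le C\,(R^2/\lambda)^j .
\]
By the definition of $\alpha'$, we have $\lambda=(R^2/\lambda)^{-\alpha'}$ and $R^2=(R^2/\lambda)^{1-\alpha'}$. Hence (iii) gives
\[
 f(x^k)\ge\gamma\varphi(z^k)\ge c\gamma\lambda^j\ge c\gamma\bigl(1+\eta(k-1)\bigr)^{-\alpha}\ge c\gamma(1+k/n)^{-\alpha}.
\]
Also $\|\nabla g(x^k)\|\le3\gamma(\lambda/R)^j$ by (iii). Convexity then gives
\[
 \dist(x^k,X^\star)\ge\frac{f(x^k)}{\|\nabla g(x^k)\|}\ge cR^j\ge c\bigl(1+\eta(k-1)\bigr)^{(1-\alpha)/2}\ge c(\eta k)^{(1-\alpha)/2}.
\]
Since $\gamma=c_1\omega$ and $c_1$ depends only on $\tau_0$, these bounds and \eqref{eq:close} prove \eqref{eq:lower}. \qed

\section{Proof of Theorem~\ref{thm:upper}}

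Translate so that $x^\star=0$ and $f^\star=0$. For $t\ge0$ put $X_t=x^{tn+1}$ and $\Psi_t=\Phi_{tn+1}$. For $t\ge1$ put $\delta_t=\Psi_{t-1}-\Psi_t$ and $v_t=X_t-X_{t-1}$. By Lemma~\ref{lem:move} and \eqref{eq:star},
\begin{equation}\label{eq:epoch}
 \|v_t\|^2\le2\delta_t,\qquad \Psi_0+\tfrac12\|X_0\|^2\le\tfrac12D^2 .
\end{equation}
We shall construct numbers $W_t\ge0$ such that
\begin{equation}\label{eq:W}
 W_0\le4\Lambda^2D^2,\qquad W_t-W_{t-1}\le-\tfrac12\Psi_t+\sqrt{8a\,\delta_tW_t},
\end{equation}
with $a=\Lambda$ in general and $a=\tau$ when $h=0$.

\emph{General $h$.} By \eqref{eq:star}, Lemma~\ref{lem:three}(a) and the triangle inequality,
\[
 \Psi_t\le\tfrac12\bigl(\|X_t\|+\Lambda\sqrt{2\delta_t}\bigr)^2-\tfrac12\|X_t\|^2=\Lambda\sqrt{2\delta_t}\,\|X_t\|+\Lambda^2\delta_t .
\]
Take $W_t=\frac\Lambda4\|X_t\|^2+\frac{\Lambda^2}2\Psi_t$. Then
\[
 W_t-W_{t-1}\le\tfrac\Lambda2\sqrt{2\delta_t}\,\|X_t\|-\tfrac{\Lambda^2}2\delta_t\le-\tfrac12\Psi_t+\Lambda\sqrt{2\delta_t}\,\|X_t\| .
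\]
Since $\|X_t\|^2\le4W_t/\Lambda$, this and \eqref{eq:epoch} give \eqref{eq:W}.

\emph{The case $h=0$.} Subtract from each $g_i$ its tangent at $0$. These tangents sum to zero, so $f$, $F_k$ and the iterates are unchanged. Now $g_i\ge g_i(0)=0$. Put
\[
 r_t=Q_{tn+1}-BX_t,\qquad \bar g_t=\frac1n\sum_{j=(t-1)n+1}^{tn}\nabla g_j(x^j).
\]
Lemma~\ref{lem:three}(c) gives $\|r_t\|\le\Lambda\sqrt{2\Psi_t}$, and \eqref{eq:Q} gives $r_t-r_{t-1}=-\bar g_t-Bv_t$. By convexity, $g_j(x^j)\le\ip{\nabla g_j(x^j)}{x^j}$. Inserting this in the definition of $\Psi_t$ and using Lemma~\ref{lem:three}(a), we get
\[
 \Psi_t\le\ip{\bar g_t}{X_t}+\Lambda^2\delta_t .
\]

Take
\[
 W_t=\tfrac12\ip{X_t}{(S+\tau I)X_t}+\ip{r_t}{X_t}+4\Lambda^2\Psi_t .
\]
Since $|\ip{r_t}{X_t}|\le4\Lambda^2\Psi_t+\frac18\|X_t\|^2$, we have
\begin{equation}\label{eq:Wbounds}
 \bigl(\tfrac18+\tfrac\tau2\bigr)\|X_t\|^2\le W_t\le\bigl(\tfrac58+\tfrac\tau2\bigr)\|X_t\|^2+8\Lambda^2\Psi_t .
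\end{equation}
With \eqref{eq:epoch} and $\tau\le\Lambda$, this gives the bound on $W_0$. Next,
\begin{align*}
 W_t-W_{t-1}&\le\ip{(S+\tau I)v_t+r_t-r_{t-1}}{X_t}+\ip{r_{t-1}}{v_t}-4\Lambda^2\delta_t\\
 &=\ip{(\tau I-J)v_t}{X_t}-\ip{\bar g_t}{X_t}+\ip{r_{t-1}}{v_t}-4\Lambda^2\delta_t .
\end{align*}
Because $J$ is skew, $\|(\tau I-J)v_t\|^2\le2\tau^2\|v_t\|^2\le4\tau^2\delta_t$. Also
\[
 \ip{r_{t-1}}{v_t}\le2\Lambda\sqrt{\Psi_{t-1}\delta_t}\le\tfrac12(\Psi_t+\delta_t)+2\Lambda^2\delta_t .
\]
Therefore $W_t-W_{t-1}\le-\frac12\Psi_t+2\tau\sqrt{\delta_t}\,\|X_t\|$, and \eqref{eq:W} follows from \eqref{eq:Wbounds}.

\emph{Solving the recursion.} Let $\alpha=1/(1+4a)$ and
\[
 Z_t=W_t+\frac{t+\Lambda^2+1}{2\alpha}\,\Psi_t .
\]
Write $s=t+\Lambda^2$. Since $4a\alpha=1-\alpha$, we have
\[
 \sqrt{8a\,\delta_tW_t}\le\frac{s\,\delta_t}{2\alpha}+\frac{(1-\alpha)W_t}s .
\]
Thus \eqref{eq:W} implies
\[
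 Z_t-Z_{t-1}\le\frac{1-\alpha}{2\alpha}\Psi_t+\frac{1-\alpha}sW_t\le\frac{1-\alpha}sZ_t .
\]
As $1-(1-\alpha)/s\ge(1-1/s)^{1-\alpha}$, it follows that $Z_K\le Z_0(1+K/\Lambda^2)^{1-\alpha}$. Hence
\[
 \Psi_K\le\frac{2\alpha Z_0}{\Lambda^2}\Bigl(1+\frac K{\Lambda^2}\Bigr)^{-\alpha},\qquad
 \frac{2\alpha Z_0}{\Lambda^2}\le\frac{2W_0}{\Lambda^2}+2\Psi_0\le9D^2 .
\]
By \eqref{eq:descent}, this proves \eqref{eq:upper}.

Finally, let $h=0$ and $\tau=0$. Then $W_t\le W_0$, so $\|X_t\|\le\sqrt{32}\,\Lambda D$ by \eqref{eq:Wbounds}. By Lemma~\ref{lem:move}, every $x^k$ with $k\ge1$ is within distance $D$ of some $X_t$. Since $\Lambda\ge5$, we get $\|x^k\|\le6\Lambda D$. \qed

\section{Proofs of Proposition~\ref{prop:extremal} and Corollary~\ref{cor:main}}

\begin{proof}[Proof of Proposition~\ref{prop:extremal}]
Let $\zeta=e^{2\pi\ii/n}$ and $w_j=(1,\zeta^j,\dots,\zeta^{(q-1)j})^T\in\C^q$. Put
\[
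 H_j=\tfrac12(I+w_jw_j^*),
\]
regarded as a real symmetric matrix on $\R^{2q}$. Its eigenvalues are $\frac12$ and $\frac{q+1}2$. Since $q\le n$, the average of the $H_j$ is $I$.

Let $e_0$ be the first coordinate vector. Then $H_je_0=\frac12(e_0+w_j)$, so
\[
 e_0^*H_lH_je_0=1+\frac14\sum_{a=1}^{q-1}\zeta^{a(j-l)} .
\]
If $z^n=1$ and $z\ne1$, then $\sum_{1\le l\le j\le n}z^{j-l}=\sum_{d=0}^{n-1}(n-d)z^d=n/(1-z)$. The matrix $J$ is the skew-Hermitian part of $B$. Therefore
\[
 \tau\ge\operatorname{Im}(e_0^*Be_0)=\frac1{8n}\sum_{a=1}^{q-1}\cot\frac{\pi a}n\ge\frac1{16\pi}\sum_{a=1}^{q-1}\frac1a\ge\frac{\log q}{16\pi},
\]
where we used $\cot x\ge1/(2x)$ for $0<x\le\pi/3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
By Theorem~\ref{thm:upper}, $\lceil\Lambda^2(9/\epsilon)^{1+4\Lambda}\rceil$ epochs suffice. Since $\Lambda\le5+\log_2N_0$, this gives the upper bound.

For the lower bound, multiply the objective and the matrices by a common factor so that $m=\frac12$. This changes neither the iterates nor the ratio $(f-f^\star)/D^2$. Apply Proposition~\ref{prop:extremal} with
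\[
 q=\min\{\lfloor1+n/3\rfloor,\ \lfloor M/m\rfloor-1\}.
\]
Then $q\ge2$, the matrices lie between $mI$ and $MI$, and $N_0\le3q\le q^3$. Hence $\tau\ge(\log N_0)/(48\pi)$.

Now use Theorem~\ref{thm:lower} with $\tau_0=1/(48\pi)$. Since $\Lambda\le5+\log_2N_0$, the number $\omega$ is bounded below by an absolute constant. Take $K=\mathcal K(\epsilon)+1$ and $k=\mathcal K(\epsilon)n+1$. For absolute constants $c',C'>0$ we obtain
\[
 \epsilon\ge c'\bigl(\mathcal K(\epsilon)+2\bigr)^{-C'/\log N_0},
 \qquad\text{that is,}\qquad
 \mathcal K(\epsilon)+2\ge N_0^{\log(c'/\epsilon)/C'} .
\]
For $\epsilon$ below a suitable absolute constant, this is the stated lower bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{finito} A.~Defazio, T.~Caetano and J.~Domke. Finito: A faster, permutable incremental gradient method for big data problems. ICML, 2014. arXiv:1407.2710.

\bibitem{hoggar} S.~G. Hoggar. Chromatic polynomials and logarithmic concavity. \emph{J. Combin. Theory Ser. B} 16, 1974.

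\bibitem{huang} X.~Huang, K.~Yuan, X.~Mao and W.~Yin. Improved analysis and rates for variance reduction under without-replacement sampling orders. NeurIPS, 2021. arXiv:2104.12112.

\bibitem{kovalev} D.~Kovalev, K.~Mishchenko and P.~Richt\'arik. Stochastic Newton and cubic Newton methods with simple local linear-quadratic rates. arXiv:1912.01597, 2019.

\bibitem{kp} S.~Kwapie\'n and A.~Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Math.} 34, 1970.

\bibitem{latafat} P.~Latafat, A.~Themelis and P.~Patrinos. Block-coordinate and incremental aggregated proximal gradient methods for nonsmooth nonconvex problems. arXiv:1906.10053, 2019.

\bibitem{mairal} J.~Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. \emph{SIAM J. Optim.} 25, 2015. arXiv:1402.4419.

\bibitem{mania} H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran and M.~I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. \emph{SIAM J. Optim.} 27, 2017.

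\bibitem{iqn} A.~Mokhtari, M.~Eisen and A.~Ribeiro. IQN: An incremental quasi-Newton method with local superlinear convergence rate. \emph{SIAM J. Optim.} 28, 2018.

\bibitem{diag} A.~Mokhtari, M.~G\"urb\"uzbalaban and A.~Ribeiro. Surpassing gradient descent provably: A cyclic incremental method with linear convergence rate. \emph{SIAM J. Optim.} 28, 2018.

\bibitem{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{nim} A.~Rodomanov and D.~Kropotov. A superlinearly-convergent proximal Newton-type method for the optimization of finite sums. ICML, PMLR 48:2597--2605, 2016.

\bibitem{shi} Z.~Shi. Proximal stochastic Newton-type gradient descent methods for minimizing regularized finite sums. arXiv:1409.2979, 2014.

\bibitem{sfo} J.~Sohl-Dickstein, B.~Poole and S.~Ganguli. Fast large-scale optimization by unifying stochastic gradient and quasi-Newton methods. ICML, 2014.

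\bibitem{sunhong} R.~Sun and M.~Hong. Improved iteration complexity bounds of cyclic block coordinate descent for convex problems. arXiv:1512.04680, 2015.

\bibitem{sunye} R.~Sun and Y.~Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. arXiv:1604.07130, 2016.

\end{thebibliography}

\end{document}
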